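\documentclass[11pt,a4paper,leqno]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}
\newcommand{\bbr}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\sT}{\mathsf{T}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\newcommand{\vth}{\vartheta}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\halmos}{\hfill$\Box$\medskip}

\begin{document}

{\LARGE\bf Polynomials of growing degree under Ornstein-Uhlenbeck noise: efficient estimation up to degree $n^{4/3}$, with an application to Hodgkin-Huxley systems\par}

\bigskip
Claude. Autonomous unpublished manuscript

\bigskip
{\bf Abstract:} A polynomial of degree $p=p_n$ is observed on $[0,n]$ under Ornstein-Uhlenbeck noise with unknown backdriving force $\tau$. For fixed $p$, H\"opfner proved local asymptotic normality and gave efficient estimators. We treat every sequence of degrees. The parameter $\tau$ can be estimated consistently, uniformly in the polynomial, if and only if $p=o(n^{4/3})$. In this whole range we find the Fisher information in closed form, prove a local asymptotic minimax bound, and attain it with explicit estimators of $\tau$ and of the polynomial. There is no loss of information as long as $p=o(n)$, whereas H\"opfner's estimators keep their efficient expansion exactly when $p=o(\sqrt n)$. The results carry over to a Hodgkin-Huxley neuron observed through its membrane potential.

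\section{Introduction}

We observe on the time interval $[0,n]$ the process
\begin{equation}\label{model}
Y_t=R(t)+X_t\,,\qquad R(t)=\sum_{j=0}^p\vth_jt^j\,,\qquad dX_t=-\tau X_t\,dt+\sqrt c\,dW_t\,.
\end{equation}
The polynomial $R$ and the constant $\tau>0$ are unknown, while $c$ is determined by the quadratic variation. Related models with finitely many periodic regressors were studied by Dehling, Franke and Kott \cite{DFK} and by H\"opfner and Kutoyants \cite{HK}. The efficiency of least squares for a polynomial of fixed degree under stationary noise is classical (Grenander and Rosenblatt \cite{GR}). Shimizu \cite{Sh} recently obtained rates for finite-dimensional drifts from discrete observations.

The work closest to ours is H\"opfner \cite{H20}. For fixed $p$, he proves local asymptotic normality (LAN) in the model \eqref{model}, with information $n/(2\tau)$ for $\tau$. His theorem 2 states that the least squares polynomial $\wt R$ and an explicit estimator $\wt\tau$ are jointly efficient.

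A fixed degree is a strong restriction on a long record. We let $p=p_n\ge1$ be an arbitrary sequence and put no bound on the coefficients. Define
\begin{equation}\label{info}
d=p+1\,,\qquad a=\frac{2d}{n}\,,\qquad b=\sqrt{a^2+\tau^2}\,,\qquad
I_n(\tau)=\frac{n\,\tau^2}{2\,b\,(a+b)^2}\,,
\end{equation}
and estimate $\tau$ from the residual sum of squares:
\begin{equation}\label{est}
S=\int_0^n(Y_t-\wt R(t))^2dt\,,\qquad q=\frac{c\,n}{2S}\,,\qquad \wh\tau=\sqrt{q\,(q-2a)}
\end{equation}
(with $\wh\tau=1$ if $q\le 2a$). Our estimator $\wh R$ of $R$ is $\wt R$ plus a correction which depends only on $\wh\tau$ and on the residuals at times $0$ and $n$. The results are the following.

$i)$ If $p=o(n^{4/3})$, the pair $(\wh R,\wh\tau)$ attains the local asymptotic minimax bound, and $\sqrt{I_n(\tau)}\,(\wh\tau-\tau)$ is asymptotically standard normal. In the full Fisher norm, $\wh R$ is within $o_P(1)$ of the maximum likelihood estimator which uses the true $\tau$ (theorem 2). The information behaves as
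$$
I_n(\tau)\sim\frac n{2\tau}\quad\text{if } p=o(n)\,,\qquad\qquad
I_n(\tau)\sim\frac{\tau^2n^4}{64\,p^3}\quad\text{if } p/n\to\infty\,,
$$
and \eqref{info} describes the transition at $p\asymp n$.

$ii)$ The exponent $4/3$ is sharp. If $p/n^{4/3}\to\kappa\in(0,\infty)$, testing between two values of $\tau$ is asymptotically as hard as it is from one observation of $\cN(\tau^2,256\kappa^3)$. The polynomial can still be estimated as if $\tau$ were known, for degrees of any size (theorem 3).

$iii)$ The expansions in H\"opfner's theorem 2 hold for his estimators if and only if $p=o(\sqrt n)$, and $\wt\tau$ is consistent if and only if $p=o(n)$ (theorem 4).

$iv)$ Up to a constant factor in the rate for $\tau$, polynomials are the least favourable among all regression spaces of the same dimension (proposition 4).

The initial value has to be specified. We distinguish three cases.
\begin{itemize}
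\item[(A)] $X$ is stationary.
\item[(B)] $X_0=0$ and $\vth_0=0$ are known. This is the case which arises for the Hodgkin-Huxley model.
\item[(C)] $Y_0=y_0$ is fixed and $\vth_0$ is unknown, so that $X_0=y_0-\vth_0$. The likelihood ratios in section 3 of \cite{H20} correspond to this case.
\end{itemize}
We prove $i)$ and $ii)$ in cases (A) and (B), and $iv)$ in case (A). In case (C) we prove $iii)$, and the efficiency of $\wh\tau$ for all $p=o(n^{4/3})$. We make no claim of efficiency for the polynomial in case (C) beyond $p=o(\sqrt n)$.

As in \cite{H20}, the results apply to a Hodgkin-Huxley neuron with accumulated input $Y$. There we also show that $\wh\tau$ does not require the initial values of the gating variables, which \cite{H20} assumes known.

Several ingredients are borrowed. The coefficients of $R$ are incidental parameters in the sense of Neyman and Scott \cite{NS}. Removing them by passing to residuals is the idea of restricted maximum likelihood \cite{PT,CL}. Efficiency with many incidental parameters is studied for dynamic panels by Hahn and Kuersteiner \cite{HaKu} and by Moreira \cite{Mo}. The bias which deterministic terms cause in autoregressions is known for a fixed number of terms, see e.g.\ \cite{Gi}. Phillips \cite{Ph} lets this number grow in the unit root case. The Bessel zeros in lemma 2 are familiar from polynomially detrended Brownian motion (MacNeill \cite{Mc}, Ai and Li \cite{AL}; see also \cite{NN}), and the first estimate in lemma 3 is of the type given by Amos \cite{Am}. To our knowledge, the information \eqref{info}, the estimator \eqref{est} and the threshold $n^{4/3}$ are new.

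Section \ref{functionals} contains estimates for the detrended noise which are uniform in $n$, $p$ and $\tau$. Section \ref{stat} treats LAN and the lower bound, then the estimators, then their efficiency. Section \ref{HH} contains the application.

\section{Functionals of the detrended Ornstein-Uhlenbeck process}\label{functionals}

Dividing $Y$ by $\sqrt c$, we assume $c=1$ from now on. In this section $n>0$, $p\ge1$ and $\tau>0$ are arbitrary, we are in case (A) or (B), and all $O$-constants are absolute. Besides \eqref{info} we use
\begin{equation}\label{notation}
N=\frac{nb}2=\sqrt{d^2+\frac{\tau^2n^2}4}\,,\qquad
\mu=\frac{N}{b(a+b)}\,,\qquad v=\frac{\mu^2}{4N}\,.
\end{equation}
Then $N\ge2$, $I_n(\tau)=4\tau^2v$, and
\begin{equation}\label{vsize}
\frac N{16\,b^4}\le v\le\frac N{4\,b^4}\,.
\end{equation}

Let $\|\cdot\|$ be the norm of $L^2[0,n]$, $\cP$ the space of polynomials of degree at most $p$, $\Pi$ the orthogonal projection onto $\cP$, and $\Pi^\perp=1-\Pi$. With the Legendre polynomials $\ell_j$, the functions
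$$
\varphi_j(t)=\sqrt{(2j+1)/n}\;\ell_j(2t/n-1)\,,\qquad j\ge0\,,
$$
form an orthonormal basis of $L^2[0,n]$. The least squares polynomial is $\wt R=\Pi Y$. The residual $Z=\Pi^\perp Y=\Pi^\perp X$ does not depend on $R$, and $S=\|Z\|^2$.

We use the following standard facts on a centred Gaussian element of $C[0,n]$ (see \cite{Bo}, chapters 2 and 3). It can be expanded in any orthonormal basis of its Cameron-Martin space, with independent $\cN(0,1)$ coefficients. The variance of a continuous linear functional is the squared norm of its restriction to this space. The Cameron-Martin space of a continuous linear image is the image space with the quotient norm.

The Cameron-Martin space of $X$ is $H=H^1[0,n]$ in case (A) and $H=\{f\in H^1[0,n]:f(0)=0\}$ in case (B). In both cases the inner product is
$$
\langle f,g\rangle_\tau=\int_0^n(f'g'+\tau^2fg)\,dt+\tau\,\big(f(0)g(0)+f(n)g(n)\big)\,,
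$$
with norm $\|\cdot\|_\tau$. The trend ranges over $\cP_*=\cP\cap H$. For $U\in\cP$, integration by parts extends $\langle\cdot,U\rangle_\tau$ to continuous functions $y$:
\begin{equation}\label{parts}
\langle y,U\rangle_\tau=\int_0^ny\,(\tau^2U-U'')\,dt+y(n)\,(U'+\tau U)(n)-y(0)\,(U'-\tau U)(0)\,.
\end{equation}
For a continuous function $z$ which is $L^2$-orthogonal to $\cP$, let $P_\tau z$ be the unique element of $\cP$ such that
$$
\langle z+P_\tau z,U\rangle_\tau=0\quad\text{for all }U\in\cP_*\,,
$$
and, in case (B), $(z+P_\tau z)(0)=0$. The integral in \eqref{parts} vanishes for $y=z$. Hence \emph{$P_\tau z$ is a linear function of $(z(0),z(n))$ alone.}

The Cameron-Martin space of $Z$ is $H_Z=\{z\in H^1[0,n]:\Pi z=0\}$, with norm
$$
|z|_\tau=\min\{\|f\|_\tau:f\in H,\ \Pi^\perp f=z\}=\|z+P_\tau z\|_\tau\,.
$$
The map $z\mapsto(z(0),z(n))$ sends $H_Z$ onto $\bbr^2$, as $\varphi_d$ and $\varphi_{d+1}$ show. Expanding the square gives
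\begin{equation}\label{rank2}
|z|_\tau^2=\|z'\|^2+\tau^2\|z\|^2+\big(\text{a quadratic form in }(z(0),z(n))\big)\,.
\end{equation}

{\bf Lemma 1:} For $\tau'>0$ write $s=\tau'^2-\tau^2$.

a) For $z\in H_Z$ we have $\|z\|^2\le17\,b^{-2}|z|_\tau^2$.

b) For $z\in H_Z$ we have $|z|^2_{\tau'}\le(1+17|s|/b^2)\,|z|^2_\tau$.

c) Under $\tau$ there is a random variable $\chi\ge0$ with $E\chi^2=2$ such that, for all $\tau'>0$ simultaneously,
$$
\|P_{\tau'}Z-P_\tau Z\|_\tau\le5\,\max\Big(1,\frac{\tau^2}{\tau'^2}\Big)\,\frac{|s|}{\tau b}\;\chi\,.
$$

{\bf Proof:} 1) Put $[f]^2=\tau^2\|f\|^2+\tau(f(0)^2+f(n)^2)$. For $f=z+P_\tau z$ we claim that
\begin{equation}\label{key}
[f]^2\le17\,\tau^2b^{-2}\,\|f\|_\tau^2\,.
\end{equation}
Define $U\in\cP_*$ by $U(0)=f(0)$ and by taking for $U'$ the $L^2$-projection of $f'$ onto the polynomials of degree at most $p-1$. Since $p\ge1$, also $U(n)=f(n)$. The identity $(2j+1)\ell_j=\ell'_{j+1}-\ell'_{j-1}$ gives, for $j\ge1$,
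$$
\int_0^t\varphi_j=\beta_{j+1}\varphi_{j+1}(t)-\beta_j\varphi_{j-1}(t)\,,\qquad\beta_j=\frac n{2\sqrt{4j^2-1}}\,.
$$
As $f'-U'$ involves only indices $j\ge p$, we get $\|f-U\|\le2\beta_p\|f'\|\le4\|f\|_\tau/a$. Now
$$
0=\langle f,U\rangle_\tau=\|U'\|^2+[f]^2-\tau^2\int_0^nf\,(f-U)\,dt\,,
$$
so $[f]^2\le[f]\,\tau\|f-U\|$ and $a[f]\le4\tau\|f\|_\tau$. Together with $[f]\le\|f\|_\tau$ and $b^2=a^2+\tau^2$ this proves \eqref{key}. Part a) follows from $\|z\|\le\|f\|\le[f]/\tau$.

2) Since $|\tau'-\tau|\le|s|/\tau$, we have for all $f,g\in H$
\begin{equation}\label{diff}
|\langle f,g\rangle_{\tau'}-\langle f,g\rangle_\tau|\le|s|\,\tau^{-2}\,[f]\,[g]\,.
\end{equation}
With $f=z+P_\tau z$, part b) follows from $|z|_{\tau'}\le\|f\|_{\tau'}$, \eqref{diff} and \eqref{key}.

3) The polynomial $D=P_{\tau'}z-P_\tau z$ lies in $\cP_*$, so $\langle f,D\rangle_\tau=0=\langle f+D,D\rangle_{\tau'}$. By \eqref{diff} and \eqref{key},
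$$
\min\Big(1,\frac{\tau'^2}{\tau^2}\Big)\|D\|_\tau^2\le\|D\|^2_{\tau'}=\langle f,D\rangle_\tau-\langle f,D\rangle_{\tau'}\le\frac{5|s|}{\tau b}\,|z|_\tau\,\|D\|_\tau\,.
$$
As $D$ depends only on the end values of $z$, we may replace $|z|_\tau$ by the least norm of an element of $H_Z$ with these end values. This is the Cameron-Martin norm of the non-degenerate Gaussian vector $(Z_0,Z_n)$. Its value $\chi$ at $(Z_0,Z_n)$ satisfies $E\chi^2=2$. \halmos

We note two consequences of a), where the first uses case (A). For $f\in H^1[0,n]$ and $g\in L^2[0,n]$,
\begin{equation}\label{conseq}
\|\Pi^\perp f\|\le5\,\|f\|_\tau/b\,,\qquad\Var\int_0^ngZ\,dt\le17\,\|\Pi^\perp g\|^2/b^2\,.
\end{equation}

{\bf Lemma 2:} On $H_Z^0=\{z\in H_Z:z(0)=z(n)=0\}$, the eigenvalues of the form $\|z'\|^2$ relative to $\|z\|^2$ are the numbers $(2x/n)^2$, where $x$ runs through the positive zeros of the Bessel functions $J_{d-1/2}$ and $J_{d+1/2}$.

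{\bf Proof:} Rescale the interval to $[-1,1]$ and write the eigenvalue as $x^2$ with $x>0$. By Lagrange multipliers, $z\in H^0_Z$ is an eigenfunction if and only if $z''+x^2z\in\cP$. The map $U\mapsto U''+x^2U$ is a bijection of $\cP$, and $\Pi z=0$. So the condition says that $z$ is a linear combination of the even function $\Pi^\perp\cos(x\,\cdot)$ and the odd function $\Pi^\perp\sin(x\,\cdot)$. By parity, the boundary conditions act on the two separately.

With the spherical Bessel functions $j_k(x)=\sqrt{\pi/(2x)}\,J_{k+1/2}(x)$ we have (see \cite{Wa})
$$
e^{ixt}=\sum_{k\ge0}(2k+1)\,i^kj_k(x)\,\ell_k(t)\,,\qquad(2k+1)j_k(x)=x\,\big(j_{k-1}(x)+j_{k+1}(x)\big)\,.
$$
The operator $\Pi^\perp$ retains the terms with $k\ge d$. For $m\in\{d,d+1\}$, the sum over $k=m,m+2,\ldots$ at $t=1$ telescopes to $x\,i^mj_{m-1}(x)$. Thus the two boundary conditions are $j_{d-1}(x)=0$ and $j_d(x)=0$. \halmos

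{\bf Lemma 3:} Let $\nu=d\pm\frac12$ and $y=\tau^2n^2/4$. Put $\sigma_k=\sum_x(x^2+y)^{-k}$, summed over the positive zeros of $J_\nu$. Then
$$
\sigma_1=\frac{1+O(1/N)}{2(d+N)}\,,\qquad\sigma_2=\frac{1+O(1/N)}{4N(d+N)^2}\,.
$$

{\bf Proof:} By the product formula for $J_\nu$ \cite{Wa}, $G(y)=\prod_x(1+y/x^2)$ is a constant multiple of $y^{-\nu/2}J_\nu(i\sqrt y)$. So $4yG''+4(\nu+1)G'=G$. As functions of $y$ we have $\sigma_1=G'/G$, $\sigma_1'=-\sigma_2$ and $\sigma_2'=-2\sigma_3$. Hence
\begin{equation}\label{riccati}
4y(\sigma_1^2-\sigma_2)+4(\nu+1)\sigma_1=1\,.
\end{equation}
Since $0\le y\sigma_2\le\sigma_1$, this reads $4y\sigma_1^2+4\nu'\sigma_1=1$ for some $\nu'\in[\nu,\nu+1]$. Solving, and using $N=\sqrt{d^2+y}$, we find
$$
\frac1{2\sigma_1}=\sqrt{\nu'^2+y}+\nu'=N+d+O(1)\,,\qquad2y\sigma_1=\sqrt{\nu'^2+y}-\nu'=N-d+O(1)\,.
$$
Differentiating \eqref{riccati} and using $0\le y\sigma_3\le\sigma_2$ gives
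$$
\sigma_1^2/\sigma_2=2y\sigma_1+\nu+2-2y\sigma_3/\sigma_2=N+O(1)\,.
$$
Both $1/(2\sigma_1)$ and $\sigma_1^2/\sigma_2$ are at least $\nu>1$, so the errors $O(1)$ are relative errors $O(1/N)$. \halmos

Let $\sC$ be the positive operator on $(H_Z,|\cdot|_\tau)$ whose quadratic form is $\|z\|^2$. Define
\begin{equation}\label{central}
\Delta=\Delta_{n,\tau}=\sqrt N\,\Big(1-\frac S\mu\Big)=\frac{\mu-S}{2\sqrt v}\,.
\end{equation}

{\bf Lemma 4:} We have $\|\sC\|\le17/b^2$ and
$$
ES=\tr\sC=\mu+O(b^{-2})\,,\qquad\tfrac12\Var S=\tr\sC^2=2v\,(1+O(1/N))\,.
$$
The law of $\Delta$ converges to $\cN(0,1)$ along every sequence $(n,p,\tau)$ with $N\to\infty$.

{\bf Proof:} The norm bound is lemma 1a). Expanding $Z$ in an eigenbasis of $\sC$ gives $S=\sum_i\gamma_i\xi_i^2$, with the eigenvalues $\gamma_i$ of $\sC$ and independent standard normal $\xi_i$.

By \eqref{rank2} and lemma 2, the compression $\sC_0$ of $\sC$ to $H_Z^0$ has the eigenvalues $(\tau^2+4x^2/n^2)^{-1}$. Lemma 3 and $d+N=n(a+b)/2$ give
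$$
\tr\sC_0=\frac{n^2}4\,\frac{1+O(1/N)}{d+N}=\mu\,(1+O(1/N))\,,\qquad
\tr\sC_0^2=\frac{n^4}{16}\,\frac{1+O(1/N)}{2N(d+N)^2}=2v\,(1+O(1/N))\,.
$$
As $H_Z^0$ has codimension two, interlacing of eigenvalues shows $0\le\tr\sC^k-\tr\sC_0^k\le2\|\sC\|^k$ for $k=1,2$. With \eqref{vsize} and $\mu\le N/b^2$, the moment formulas follow.

Finally, $\max_i\gamma_i^2/\sum_i\gamma_i^2=O(1/N)$ and $(ES-\mu)/\sqrt v=O(N^{-1/2})$. Lyapunov's theorem gives the limit law. \halmos

\section{The statistical model with growing degree}\label{stat}

Write $Q_{R,\tau}$ for the law of $Y$ and $M_\tau$ for the law of $Z$. From now on $n\to\infty$, and values of $\tau$ stay in a compact subset of $(0,\infty)$, on which constants may depend. Then $N\asymp n+p\to\infty$, and
$$
I_n(\tau)\asymp v\asymp\frac{n^4}{(n+p)^3}\,.
$$
In particular, $I_n(\tau)\to\infty$ if and only if $p=o(n^{4/3})$. Sections \ref{LAN}--\ref{eff} concern cases (A) and (B).

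\subsection{Local asymptotic normality}\label{LAN}

By the Cameron-Martin formula, for $U\in\cP_*$,
$$
\log\frac{dQ_{R+U,\tau}}{dQ_{R,\tau}}=\langle Y-R,U\rangle_\tau-\tfrac12\|U\|_\tau^2\,.
$$
So $\|\cdot\|_\tau$ is the Fisher norm for the polynomial. For known $\tau$, the maximum likelihood estimator is characterized by $\langle Y-\wh R_\tau,U\rangle_\tau=0$ for all $U\in\cP_*$. This means
\begin{equation}\label{gls}
\wh R_\tau=\wt R-P_\tau Z\,.
\end{equation}
The pair $(\wh R_\tau,Z)$ determines $Y$. Choose any orthonormal basis $(U_i)$ of $(\cP_*,\langle\cdot,\cdot\rangle_\tau)$ and identify polynomials with their coordinate vectors. For a fixed integer $0\le r\le\dim\cP_*$, let $A(R)\in\bbr^r$ consist of the first $r$ coordinates. The basis may depend on $n$. So, up to normalization, $A$ is an arbitrary family of $r$ linearly independent functionals of the polynomial.

Part b) of the next proposition constructs least favourable priors. Under them, the $d-r$ or so remaining coordinates carry no information on $\tau$.

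{\bf Proposition 1:} a) Under $Q_{R,\tau}$, the coordinates $\langle X,U_i\rangle_\tau$ of $\wh R_\tau-R$ are independent, standard normal, and independent of $Z$.

b) Fix $\tau$ and $u\in\bbr^r$, and assume one of the following:
\begin{itemize}
\item[$(\alpha)$] $\tau'=\tau+O(\delta_n)$ with $\delta_n\to0$, and $\Lambda=1+\sqrt{\delta_n}$;
\item[$(\beta)$] $p/n\to\infty$, $r=0$, and $\tau'$ and $\Lambda\ge\max(1,\tau^2/\tau'^2)$ are fixed.
\end{itemize}
For large $n$ there is a Gaussian law $\pi_n$ on $\{R'\in\cP_*:A(R')=u\}$ such that the law of $(\wh R_\tau,Z)$ under $\int Q_{R',\tau'}\,\pi_n(dR')$ is at total variation distance $o(1)$ from
\begin{equation}\label{product}
\cN(u,\mathrm{Id}_r)\otimes\cN(0,\Lambda\,\mathrm{Id})\otimes M_{\tau'}\,.
\end{equation}
In case $(\alpha)$ we have $\int\|R'\|_\tau^2\,\pi_n(dR')=|u|^2+o(d)$.

{\bf Proof:} 1) For $U\in\cP_*$ and any continuous linear functional $\lambda$, the covariance of $\langle X,U\rangle_\tau$ and $\lambda(X)$ is $\lambda(U)$. Since $\Pi^\perp U=0$, this gives a).

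2) Apply a) at $\tau'$. Under $Q_{R',\tau'}$ and given $Z$, the vector $\wh R_\tau$ has law $\cN(R'+D,\Sigma)$. Here $D=P_{\tau'}Z-P_\tau Z$, and $\Sigma$ is the inverse of the matrix $(\langle U_i,U_j\rangle_{\tau'})$. The eigenvalues of $\Sigma$ lie between $1$ and $\tau^2/\tau'^2$. Lemma 1c), with $\tau$ and $\tau'$ interchanged, gives $E\|D\|_\tau=O(|\tau'-\tau|/b)$. This tends to $0$ in both cases.

3) Let $\Sigma_{22}$ be the block of $\Sigma$ belonging to the indices $i>r$. For large $n$ we have $\Sigma_{22}\le\Lambda\,\mathrm{Id}$. Under $\pi_n$, give these coordinates the law $\cN(0,\Lambda\,\mathrm{Id}-\Sigma_{22})$. In case $(\alpha)$, the trace of this matrix is $O(d\sqrt{\delta_n})=o(d)$.

Under the mixture, $Z$ has law $M_{\tau'}$. Given $Z$, the vector $\wh R_\tau$ is Gaussian with mean $(u,0)+D$. Its covariance equals $\Lambda\,\mathrm{Id}$ in case $(\beta)$. In case $(\alpha)$, it differs from $\operatorname{diag}(\mathrm{Id}_r,\Lambda\,\mathrm{Id})$ by a matrix of rank at most $2r$ and norm $O(\delta_n)$. The Kullback-Leibler divergence of this conditional law from the Gaussian part of \eqref{product} is therefore $O(\|D\|_\tau^2)+o(1)$, whatever the dimension. Apply Pinsker's inequality and integrate over $Z$. \halmos

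The residual experiment is asymptotically normal in the parameter $\tau^2$, with an error bound that does not deteriorate with the degree.

{\bf Theorem 1:} There is an absolute constant $K$ with the following property. For all $n>0$, $p\ge1$ and $\tau,\tau'>0$ such that $h=\sqrt v\,(\tau'^2-\tau^2)$ satisfies $|h|\le\sqrt N/300$, the laws $M_{\tau'}$ and $M_\tau$ are equivalent, and
$$
E_\tau\Big|\log\frac{dM_{\tau'}}{dM_\tau}-h\,\Delta_{n,\tau}+\frac{h^2}2\Big|\le K\,\frac{|h|+|h|^3}{\sqrt N}\,.
$$

{\bf Proof:} 1) Put $s=\tau'^2-\tau^2$ and $\eta=|s|/b^2$. By \eqref{vsize}, $\eta\le4|h|/\sqrt N\le1/75$. Let $\sT$ be the selfadjoint operator on $(H_Z,|\cdot|_\tau)$ with quadratic form $|z|^2_{\tau'}-|z|^2_\tau$. Apply lemma 1b) in both directions, noting that $a^2+\tau'^2\ge b^2/2$. This gives $\|\sT\|\le34\eta<1/2$. By \eqref{rank2},
$$
\sT=s\,\sC+\sB\,,\qquad\operatorname{rank}\sB\le2\,,\qquad\|\sB\|\le51\,\eta\,.
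$$
So $\sT$ is of trace class, and lemma 4 gives
\begin{equation}\label{trT}
\tr\sT^2=s^2\tr\sC^2+O(\eta^2)=2h^2\,(1+O(1/N))\,.
\end{equation}

2) Let $t_i$ be the eigenvalues of $\sT$, and $\xi_i$ the coordinates of $Z$ in an orthonormal eigenbasis. The $\xi_i$ are independent, with law $\cN(0,1)$ under $M_\tau$ and $\cN(0,(1+t_i)^{-1})$ under $M_{\tau'}$. By Kakutani's theorem the two laws are equivalent, and
$$
\log\frac{dM_{\tau'}}{dM_\tau}=-\frac12\sum_it_i(\xi_i^2-1)+\frac12\sum_i\big(\log(1+t_i)-t_i\big)\,.
$$
The second term is $-\frac14\tr\sT^2+O(\|\sT\|\tr\sT^2)$. By \eqref{trT}, this equals $-h^2/2+O((|h|+|h|^3)/\sqrt N)$.

The centred quadratic form $\sum_it_i(\xi_i^2-1)$ depends linearly on the operator $\sT$ and has variance $2\tr\sT^2$. For the operator $\sC$ it equals $S-ES$. Hence the first term is $-\frac s2(S-ES)$, up to an error of $L^2$-norm $O(\eta)$. By lemma 4, $-\frac s2(S-ES)=h\Delta+O(|h|/\sqrt N)$. \halmos

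Fix $\tau$ and arbitrary centres $R=R_n\in\cP_*$. For $C>0$ define the neighbourhoods
$$
\cU_n(C)=\big\{(R',\tau'):\ \|R'-R\|_\tau\le C\sqrt d\,,\ \sqrt{I_n(\tau)}\,|\tau'-\tau|\le C\big\}\,.
$$
By proposition 1a), $\sqrt d$ is the size of the error of $\wh R_\tau$. For fixed $p$ these are the usual neighbourhoods of LAN theory. Let $L:\bbr^{r+1}\to[0,\infty)$ be continuous, bounded and subconvex. The risk of an estimator $(R^*,\tau^*)$ is
$$
\rho_n(R^*,\tau^*;R',\tau')=E_{R',\tau'}\,L\Big(A(R^*-R')\,,\ \sqrt{I_n(\tau)}\,(\tau^*-\tau')\Big)\,.
$$
Let $\rho_0$ be the integral of $L$ with respect to $\cN(0,\mathrm{Id}_{r+1})$.

{\bf Corollary 1:} If $p=o(n^{4/3})$, every sequence of estimators satisfies
$$
\sup_{C>0}\ \liminf_{n\to\infty}\ \sup_{(R',\tau')\in\cU_n(C)}\rho_n(R^*_n,\tau^*_n;R',\tau')\ \ge\ \rho_0\,.
$$

{\bf Proof:} By translation we may take $R=0$. Put $\delta_n=I_n(\tau)^{-1/2}$. For $(u,h)\in\bbr^r\times\bbr$, let $P_{n,u,h}$ be the law \eqref{product} with $\tau'=\tau+h\delta_n$ and $\Lambda=1+\sqrt{\delta_n}$. Its middle factor does not depend on $(u,h)$, and $\sqrt v\,(\tau'^2-\tau^2)\to h$. By theorem 1 and lemma 4, this family is LAN with the identity as information matrix.

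The H\'ajek-Le Cam theorem (\cite{VW}, theorem 3.11.5) states that in such a family, for any statistics $T_n$,
$$
\sup_{F\text{ finite}}\ \liminf_{n\to\infty}\ \max_{(u,h)\in F}\int L\big(T_n-(u,h)\big)\,dP_{n,u,h}\ \ge\ \rho_0\,.
$$
Take $T_n=(A(R^*_n),(\tau_n^*-\tau)/\delta_n)$. Since $L$ is bounded, proposition 1b) shows that each integral equals $\int\rho_n(R^*_n,\tau^*_n;R',\tau')\,\pi_n(dR')+o(1)$. Given $F$, choose $C>\max_F|(u,h)|$. By Markov's inequality, $(R',\tau')\in\cU_n(C)$ with $\pi_n$-probability tending to one. \halmos

\subsection{Estimating $\tau$}

Lemma 4 suggests solving the equation $S=\mu=n/(2(a+b))$, that is $q=a+b$. This gives the estimate $q(q-2a)$ of $\tau^2$ used in \eqref{est}.

{\bf Proposition 2:} For every sequence of degrees, uniformly in $R$ and locally uniformly in $\tau$,
$$
\sqrt v\,\big(q(q-2a)-\tau^2\big)=\Delta_{n,\tau}+O_P(N^{-1/2})\,.
$$
If $p=o(n^{4/3})$, then $\sqrt{I_n(\tau)}\,(\wh\tau-\tau)=\Delta_{n,\tau}+o_P(1)$, with the same uniformity.

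{\bf Proof:} Put $q_0=a+b$. By \eqref{central}, $q=q_0/(1-\Delta/\sqrt N)$. Moreover,
$$
q(q-2a)-\tau^2=(q-a)^2-b^2=(q-q_0)(2b+q-q_0)\,.
$$
Since $2bq_0\sqrt v=\sqrt N$, we obtain the identity
\begin{equation}\label{identity}
\sqrt v\,\big(q(q-2a)-\tau^2\big)=\frac{\Delta}{1-\Delta/\sqrt N}\,\Big(1+\frac{q_0}{2b}\,\frac{\Delta}{\sqrt N-\Delta}\Big)\,.
\end{equation}
Here $q_0\le2b$, and $\Delta$ is tight by lemma 4. This proves the first assertion. If $p=o(n^{4/3})$, then $v\to\infty$. The second assertion follows by taking the square root, because $I_n(\tau)=4\tau^2v$. \halmos

\subsection{Estimating the polynomial}

We insert $\wh\tau$ into \eqref{gls} and define
\begin{equation}\label{Rhat}
\wh R=\wh R_{\wh\tau}=\wt R-P_{\wh\tau}Z\,.
\end{equation}

{\bf Proposition 3:} The following holds under $Q_{R,\tau}$, uniformly in $R$ and locally uniformly in $\tau$.

a) If $p=o(n^{4/3})$, then $\|\wh R-\wh R_\tau\|_\tau=O_P(\sqrt{n+p}\,/n)=o_P(1)$.

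b) If $p/n\to\infty$, then $\|\wh R_{\tau_0}-\wh R_\tau\|_\tau=O_P(n/p)$ for any fixed $\tau_0>0$.

{\bf Proof:} We have $\wh R_{\tau'}-\wh R_\tau=P_\tau Z-P_{\tau'}Z$, and lemma 1c) holds for all $\tau'$ at once. For a), take $\tau'=\wh\tau$. Then $|s|=O_P(v^{-1/2})=O_P(b^2/\sqrt N)$ by proposition 2 and \eqref{vsize}, and $b/\sqrt N\asymp\sqrt{n+p}/n$. For b), take $\tau'=\tau_0$ and use $b\ge2p/n$. \halmos

\subsection{Efficiency and the threshold $n^{4/3}$}\label{eff}

{\bf Theorem 2:} Let $p=o(n^{4/3})$, in case (A) or (B). Uniformly in $R\in\cP_*$ and locally uniformly in $\tau$,
\begin{equation}\label{expansion}
\Big\|\wh R-R-\sum_i\langle X,U_i\rangle_\tau U_i\Big\|_\tau+\Big|\sqrt{I_n(\tau)}\,(\wh\tau-\tau)-\Delta_{n,\tau}\Big|=o_P(1)\,.
\end{equation}
The variables $\langle X,U_i\rangle_\tau$ are independent, standard normal and independent of $\Delta_{n,\tau}$, which converges in law to $\cN(0,1)$. For every $C>0$,
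$$
\lim_{n\to\infty}\ \sup_{R'\in\cP_*}\ \sup_{\sqrt{I_n(\tau)}\,|\tau'-\tau|\le C}\rho_n(\wh R,\wh\tau;R',\tau')=\rho_0\,.
$$
Thus $(\wh R,\wh\tau)$ attains the bound of corollary 1, for every choice of $A$ and $L$.

{\bf Proof:} The expansion and the distributional statements combine propositions 1a), 2 and 3a) with lemma 4.

The law of $(\wh R-R',\wh\tau)$ under $Q_{R',\tau'}$ does not depend on $R'$. So it suffices to consider an arbitrary sequence $\tau'=\tau_n\to\tau$. By \eqref{expansion} at $\tau_n$, we have $A(\wh R-R')=A(\wh R_{\tau_n}-R')+o_P(1)$. The main term is centred Gaussian and independent of $Z$. Its covariance tends to $\mathrm{Id}_r$, by step 2) in the proof of proposition 1. Also $I_n(\tau_n)/I_n(\tau)\to1$ by \eqref{info}. Hence the argument of $L$ converges in law to $\cN(0,\mathrm{Id}_{r+1})$. \halmos

The next theorem shows that the range of degrees cannot be enlarged. We write $\Phi$ for the standard normal distribution function.

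{\bf Theorem 3:} Let $p/n^{4/3}\to\kappa\in(0,\infty]$, in case (A) or (B).

a) For $\tau\ne\tau'$, with the infimum taken over all tests $\phi$,
$$
\inf_\phi\Big(\sup_{R\in\cP_*}E_{R,\tau}\phi+\sup_{R\in\cP_*}E_{R,\tau'}(1-\phi)\Big)\ \longrightarrow\ 2\,\Phi\Big(-\frac{|\tau'^2-\tau^2|}{32\,\kappa^{3/2}}\Big)\,,
$$
where the limit is $1$ for $\kappa=\infty$. Consequently, an estimator of $\tau$ which is consistent uniformly in $R$ exists if and only if $p=o(n^{4/3})$.

b) If $\kappa<\infty$, then $q(q-2a)$ converges in law to $\cN(\tau^2,256\kappa^3)$.

c) For any fixed $\tau_0>0$ we have $\|\wh R_{\tau_0}-R-\sum_i\langle X,U_i\rangle_\tau U_i\|_\tau=o_P(1)$, uniformly in $R$.

{\bf Proof:} Here $a\to\infty$, so $v\sim n^4/(256d^3)\to1/(256\kappa^3)$. Part b) follows from proposition 2, and part c) from proposition 3b).

For a), let $e_n=E_\tau\min(1,dM_{\tau'}/dM_\tau)$ be the least sum of error probabilities for testing $M_\tau$ against $M_{\tau'}$. Put $h=(\tau'^2-\tau^2)/(16\kappa^{3/2})$. By theorem 1, the log-likelihood ratio converges in law to $\cN(-h^2/2,h^2)$. Therefore $e_n\to2\Phi(-|h|/2)$.

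Tests based on $Z$ show that the infimum in a) is at most $e_n$. Conversely, apply proposition 1b), case $(\beta)$, to $\tau'$ and to $\tau$ itself, with the same $\Lambda$. The two mixtures are within $o(1)$ of $\cN(0,\Lambda\,\mathrm{Id})\otimes M_{\tau'}$ and $\cN(0,\Lambda\,\mathrm{Id})\otimes M_\tau$. So the infimum is at least $e_n-o(1)$.

A uniformly consistent estimator would give tests whose errors tend to zero. Passing to subsequences, none exists unless $p=o(n^{4/3})$. In that range $\wh\tau$ is one. \halmos

\subsection{Fixed starting point of $Y$ and H\"opfner's estimators}

Consider case (C), with $\tau$ fixed and $R=R_n\in\cP$ arbitrary except that $x_0=y_0-R(0)$ stays bounded. The estimators of \cite{H20} are $\wt R=\Pi Y$ and
$$
\wt\tau=\frac1S\Big(\int_0^n\wt R\,dY-\int_0^nY\,dY\Big)\,.
$$
The Fisher norm in \cite{H20} is $\|U'+\tau U\|$, the score is $\int_0^n(U'+\tau U)\,dW$, and $U\mapsto U'+\tau U$ is a bijection of $\cP$. So theorem 2 of \cite{H20} says that for fixed $p$ the estimators $\tau^*=\wt\tau$ and $\wt R$ satisfy
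\begin{equation}\label{E1}
\sqrt n\,(\tau^*-\tau)=-\frac{2\tau}{\sqrt n}\int_0^nX\,dW+o_P(1)\,,
\end{equation}
\begin{equation}\label{E2}
\Big\|(\wt R-R)'+\tau(\wt R-R)-\sum_{j=0}^p\varphi_j\int_0^n\varphi_j\,dW\Big\|=o_P(1)\,.
\end{equation}

{\bf Theorem 4:} In case (C) the following holds.

a) Proposition 2 remains valid. If $p=o(n^{4/3})$, the bound of corollary 1 with $r=0$ holds in the submodel where $R(0)$ is fixed, and $\wh\tau$ attains it. If $p=o(n)$, then $\wh\tau$ satisfies \eqref{E1}.

b) The estimator $\wt\tau$ is consistent if and only if $p=o(n)$. It satisfies \eqref{E1} if and only if $p=o(\sqrt n)$. If $p/\sqrt n\to\kappa<\infty$, then $\sqrt n(\wt\tau-\tau)$ converges in law to $\cN(2\kappa,2\tau)$.

c) The expansion \eqref{E2} holds if and only if $p=o(\sqrt n)$.

{\bf Proof:} 1) Write $X=X^\circ+x_0e_\tau$, where $e_\tau(t)=e^{-\tau t}$ and $X^\circ$ is as in case (B). A superscript $\circ$ marks quantities computed from $X^\circ$. By \eqref{conseq}, $\|\Pi^\perp e_\tau\|=O(1/b)$ and $\int e_\tau Z^\circ dt=O_P(b^{-2})$. Thus $S=S^\circ+O_P(b^{-2})$ and $\Delta=\Delta^\circ+O_P(N^{-1/2})$, locally uniformly in $\tau$. By \eqref{identity}, proposition 2 persists, and the risk of $\wh\tau$ converges to $\rho_0$.

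We have $\|e_{\tau'}-e_\tau\|_{\tau'}=O(|\tau'-\tau|)$. So under $\tau'\to\tau$, the law of $Y-R(0)-x_0e_\tau$ is within $o(1)$ in total variation of the corresponding law in case (B). The lower bound therefore carries over.

2) Let $p=o(n)$. The covariance operator of $X^\circ$ on $L^2[0,n]$ has norm at most $\tau^{-2}$. Hence $\Var\|\Pi X^\circ\|^2\le2d\tau^{-4}=o(n)$. It\^o's formula gives $\tau\|X^\circ\|^2=n/2+\int X^\circ dW-(X_n^\circ)^2/2$. Therefore
\begin{equation}\label{ito}
S^\circ-ES^\circ=\frac1\tau\int_0^nX\,dW+o_P(\sqrt n)\,.
\end{equation}
Since $v\sim n/(8\tau^3)$, we get $\Delta=-\sqrt{2\tau/n}\int X\,dW+o_P(1)$. With $I_n(\tau)\sim n/(2\tau)$, this proves \eqref{E1} for $\wh\tau$.

3) We bound the residuals at the endpoints, for arbitrary $p$. Put $k_t=\sum_{j\le p}\varphi_j(t)\varphi_j$, so that $Z_t=X_t-\int k_tX$. We have
$$
\|k_0\|^2=\|k_n\|^2=d^2/n\,,\qquad\Big|\int_0^nk_0k_n\Big|=d/n\,.
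$$
As $E(\int gX)^2=O(\|g\|^2)$, it follows that $EZ_n^2=O(1+d^2/n)$.

Integration by parts also gives $Z_n=\int_0^nw\,dX$ with
$$
w(t)=\int_0^tk_n=\tfrac12(\ell_p+\ell_{p+1})(2t/n-1)\,,\qquad\|w\|^2\le n/d\,.
$$
From $dX=dW-\tau X\,dt$ we get $EZ_n^2=O(n/d)$. The same arguments apply to $Z_0$, with $w$ reflected. Hence
\begin{equation}\label{ends}
E(Z_0^2+Z_n^2)=O\big(\min(1+d^2/n,\;n/d)\big)=O(n^{1/3})\,.
\end{equation}

4) Since $Z\perp\wt R'$, we have $\int\wt R\,dY=[\wt RY-\wt R^2/2]_0^n$. Also $\int Y\,dY=[Y^2/2]_0^n-n/2$. By \eqref{ends} and step 1),
$$
\wt\tau=\frac{n+Z_0^2-Z_n^2}{2S}=q\,\big(1+O_P(n^{-2/3})\big)=(a+b)\Big(1+\frac\Delta{\sqrt N}+O_P(n^{-2/3})\Big)\,.
$$
So $\wt\tau$ is consistent exactly when $a\to0$. In that case $a+b-\tau\sim a$, and
$$
\sqrt n\,(\wt\tau-\tau)=(1+o(1))\,\frac{2d}{\sqrt n}+\sqrt{2\tau}\,\Delta+o_P(1)\,.
$$
With step 2), this proves b).

5) For $U\in\cP$, use $dW=dX+\tau X\,dt$ and $X=\Pi X+Z$ to get
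$$
\int_0^nU\,dW=\int_0^nU\,\big((\Pi X)'+\tau\Pi X\big)\,dt+U(n)Z_n-U(0)Z_0\,.
$$
Since $\wt R-R=\Pi X$, the norm in \eqref{E2} equals $\|Z_0k_0-Z_nk_n\|$. By step 3), its square lies between $\frac{d^2}{2n}Z_n^2$ and $\frac{2d^2}n(Z_0^2+Z_n^2)$. If $p=o(\sqrt n)$, it tends to zero in probability.

Otherwise $\lambda=3n/(4d^2)$ is bounded along a subsequence. Take $f(t)=(1-(n-t)/\lambda)_+$, which vanishes at $0$. Then
$$
|\Pi f(n)|\le\|k_n\|\,\|f\|=\tfrac12\,,\qquad\|f\|_\tau^2=\lambda^{-1}+\tau+\tau^2\lambda/3\,.
$$
Therefore
$$
\frac{d^2}n\Var Z_n\ \ge\ \frac{d^2}n\,\frac{(\Pi^\perp f(n))^2}{\|f\|_\tau^2}\ \ge\ \frac3{16\,(1+\tau\lambda+\tau^2\lambda^2/3)}\,.
$$
This stays away from zero along the subsequence. As $Z_n$ is Gaussian, \eqref{E2} fails. \halmos

\subsection{Other regressors}

In case (A), replace $\cP$ by any known subspace $F=F_n$ of $L^2[0,n]$ of dimension at most $d$. Let $S_F$ be the squared distance from $Y$ to $F$, and put $g(\tau^2)=E_\tau S_F$. The function $g$ is strictly decreasing. Define $\wh\tau_F=\sqrt{g^{-1}(S_F)}$, or $\wh\tau_F=1$ if $S_F$ is outside the range of $g$.

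{\bf Proposition 4:} If $d=o(n^{4/3})$, then $\sqrt{I_n(\tau)}\,(\wh\tau_F-\tau)$ is tight, uniformly in $F$ and in $R\in F$. If $d=o(n)$, then $\wh\tau_F$ satisfies \eqref{E1}.

{\bf Proof:} 1) Let $(f_j)$ be an orthonormal basis of $F^\perp$, extended by zero to $\bbr$. Put $m(\omega)=\sum_j|\int f_j(t)e^{i\omega t}dt|^2$. By Parseval's and Plancherel's identities, $0\le m\le n$ and $\int(n-m)\,d\omega\le2\pi d$. The spectral representation of $X$ gives
\begin{equation}\label{gprime}
g(y)=\frac1{2\pi}\int_\bbr\frac{m(\omega)\,d\omega}{\omega^2+y}\,,\qquad
-g'(y)=\frac1{2\pi}\int_\bbr\frac{m(\omega)\,d\omega}{(\omega^2+y)^2}=\frac n{4y^{3/2}}+O\Big(\frac d{y^2}\Big)\,.
\end{equation}
Let $\sC_F$ be the compression to $F^\perp$ of the covariance operator of $X$. By Plancherel, $-g'(\tau^2)$ is the sum of the squared $L^2(\bbr)$-norms of the convolutions $f_j*e^{-\tau|\cdot|}/(2\tau)$. Projection onto $F^\perp$ decreases these norms, so
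$$
|g'(\tau^2)|\ge\tr\sC_F^2=\tfrac12\Var S_F\,.
$$

2) The min-max principle on $H^1_0[0,n]$ shows that the $k$-th eigenvalue of the covariance operator of $X$ is at least $(\tau^2+\pi^2k^2/n^2)^{-1}$. By interlacing,
$$
\tr\sC_F^2\ \ge\sum_{d<k\le3N}(\tau^2+\pi^2k^2/n^2)^{-2}\ \ge\ \frac{N}{Kb^4}\ \ge\ \frac vK
$$
with an absolute constant $K$. For $y\le2\tau^2$ we have $|g'(y)|\ge|g'(\tau^2)|/4$. So for $0<x<\tau^2$, Chebyshev's inequality gives
$$
P(|\wh\tau_F^2-\tau^2|>x)\le\frac{16\Var S_F}{x^2g'(\tau^2)^2}\le\frac{32K}{x^2v}\,.
$$
This is the first assertion.

3) If $d=o(n)$, the argument for \eqref{ito} gives $S_F-g(\tau^2)=\tau^{-1}\int X\,dW+o_P(\sqrt n)$. The mean value theorem and \eqref{gprime} now yield \eqref{E1}. \halmos

\section{Application: Hodgkin-Huxley neurons with polynomial input}\label{HH}

We use the stochastic Hodgkin-Huxley system of \cite{H20,H23}, with the constants of Izhikevich \cite{Iz}. The membrane potential $V$ and the gating variables $\mathsf n,\mathsf m,\mathsf h\in[0,1]$ solve
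\begin{equation}\label{hh}
\left\{\begin{array}{l}
dV_t=dY_t-F(V_t,\mathsf n_t,\mathsf m_t,\mathsf h_t)\,dt\,,\\[1mm]
dj_t=\big(\alpha_j(V_t)(1-j_t)-\beta_j(V_t)j_t\big)\,dt\,,\qquad j\in\{\mathsf n,\mathsf m,\mathsf h\}\,,
\end{array}\right.
\end{equation}
from a deterministic initial state, where
$$
F(V,\mathsf n,\mathsf m,\mathsf h)=36\,\mathsf n^4(V+12)+120\,\mathsf m^3\mathsf h\,(V-120)+0.3\,(V-10.6)\,.
$$
The rate functions $\alpha_j,\beta_j$ are listed in (2.3) of \cite{H23}. They are smooth and positive, and their limits at $\pm\infty$ show that $\gamma=\min_j\inf_\bbr(\alpha_j+\beta_j)>0$.

The accumulated input $Y$ follows \eqref{model} in case (B). So the neuron receives the time-dependent signal $R'$; the constant signal of \cite{H20} is the case $p=1$. The function $F$ is affine in $V$, with bounded coefficients and slope at least $0.3$. Variation of constants for $V-Y$ shows that \eqref{hh} has a global solution, and that
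\begin{equation}\label{Vbound}
|V_t|\le K\big(1+\sup_{s\le t}|Y_s|\big)\,.
\end{equation}

Only $V$ is observed. We use the reconstruction of Holbach \cite{Hol} and \cite{H20}, but from arbitrary trial values $\breve j_0\in[0,1]$. Solve the gating equations along the observed path $V$ from these values, call the solutions $\breve j$, and put
$$
\zeta_t=V_t-V_0+\int_0^tF(V_s,\breve{\mathsf n}_s,\breve{\mathsf m}_s,\breve{\mathsf h}_s)\,ds\,.
$$
Let $\breve\tau$ and $\breve R$ be the estimators \eqref{est} and \eqref{Rhat} computed from $\zeta$.

{\bf Theorem 5:} a) If the initial gating values are known and used as trial values, then corollary 1 and theorems 2 and 3 hold for the observation of $V$ on $[0,n]$, with $(\breve R,\breve\tau)$ in place of $(\wh R,\wh\tau)$.

b) Let the trial values be arbitrary. Assume that $p=o(n^{4/3})$ and that $|R_n(t)|\le K(1+t)^K$ for $0\le t\le n$, with $K$ independent of $n$. Then
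$$
\sqrt{I_n(\tau)}\,(\breve\tau-\tau)=\Delta_{n,\tau}+o_P(1)\,,
$$
where $\Delta_{n,\tau}$ is computed from the true input $Y$.

{\bf Proof:} 1) In a) we have $\zeta=Y$. So $V$ and $Y$ are functions of each other, by maps which do not involve the parameters. The two experiments are the same.

2) In b), the gating equations give $|\breve j_t-j_t|\le e^{-\gamma t}$. By \eqref{Vbound}, the growth condition, and the almost surely polynomial growth of $X$, the function $g=\zeta-Y$ satisfies
$$
|g'(t)|\le\xi_n\,e^{-\gamma t/2}\,,\qquad0\le t\le n\,,
$$
with a tight sequence $\xi_n$. Hence $\|g-g(n)\|_\tau=O_P(1)$, and \eqref{conseq} gives $\|\Pi^\perp g\|=O_P(1/b)$.

The function $g$ depends on $Z$, so we treat the cross term by parts. Since $\int_0^nZ=0$,
$$
\Big|\int_0^ngZ\,dt\Big|\le\xi_n\int_0^ne^{-\gamma t/2}\,\Big|\int_0^tZ_s\,ds\Big|\,dt=O_P(1/b)\,,
$$
because $E|\int_0^tZ_s\,ds|\le5\sqrt t/b$ by \eqref{conseq}. So replacing $Y$ by $\zeta$ changes $S$ by $O_P(1/b)$. By \eqref{central} and \eqref{vsize}, it changes $\Delta$ by $O_P(b/\sqrt N)=o_P(1)$. The identity \eqref{identity} completes the proof. \halmos

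\end{document}
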